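\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Att}{\mathsf{Att}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\wseq}{w_{\mathrm{seq}}}
\newcommand{\wcls}{w_{\mathrm{cls}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The Minimum Width of Universal Attention,\\ for Every Degree and Every Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing the exponential in attention by a polynomial makes the running time linear in the context length $n$. Song, Xu and Yin asked how the degree of this polynomial affects what the model can express, and separated high degree from low degree for one choice of weights. Universal approximation theorems for transformers do not settle the question. They either tolerate errors on a small set of inputs, in which case plain averaging is enough, or let the architecture grow until the kernel stops mattering.

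We determine, up to constant factors, the least embedding width at which $L \geq 2$ attention layers uniformly approximate every continuous map on $n$ tokens of fixed dimension. For a polynomial kernel of degree $\beta$, it is $\Theta(1+(n/L)^{1/(\beta+1)})$. For every continuous nonnegative kernel that is not a polynomial, it is $\Theta(1)$. Thus polynomials are the only kernels for which the width must grow with the context, and their degrees form a strict hierarchy over all weights. The same bounds govern the separation of arbitrary pairs of datasets, already with one layer. The results are for unmasked attention with positions, real arithmetic, and token-wise ReLU networks of unrestricted size.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Large language models are built on attention \cite{vsp17}, which lets each of $n$ tokens take a weighted average over the context. The weights are obtained by applying a scalar function to inner products.

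\begin{definition}[Self-attention with kernel $g$]\label{def:att}
A \emph{kernel} is a continuous function $g:\R\to\R$, not identically zero, that is nonnegative or is a polynomial. For $X\in\R^{n\times w}$ and $Q,K,V\in\R^{w\times m}$, a head of size $m$ computes
\begin{align*}
\Att_g(X,Q,K,V):=D^{-1}g(XQK^\top X^\top)XV,\qquad D:=\diag\big(g(XQK^\top X^\top)\one_n\big),
\end{align*}
where $g$ acts on each entry.
\end{definition}

Softmax attention is the case $g=\exp$. Unless the Strong Exponential Time Hypothesis fails, even approximating it takes nearly quadratic time once the entries are large \cite{as23}. A polynomial kernel expands into finitely many monomials, so it can be evaluated in time linear in $n$. Linear attention \cite{kvpf20,cld21}, Based \cite{aez24} and PolySketchFormer \cite{kmz23} all rest on this expansion.

Song, Xu and Yin \cite{sxy23} asked what the degree contributes to expressive power. They gave two datasets and a one-layer network with $g(z)=z^\beta$ that tells them apart when $\beta$ is of order $\log n$, and fails to do so when $\beta$ is much smaller. The weights of that network are prescribed. Their theorem therefore leaves three questions open. Does a low degree limit the architecture itself? Does each additional degree help? Is there anything that sets polynomials apart from the other replacements for the exponential?

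\subsection{Main Result}

The answer to all three questions is yes. We measure a kernel by the least width at which it can express everything. Here the \emph{width} is the dimension of a token's state, which also bounds the total size of the heads in a layer. The \emph{depth} is the number of attention layers.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:formal}]\label{thm:informal}
Fix a kernel $g$ and a token dimension $d$. The least width at which networks of depth $L\geq2$ uniformly approximate every continuous map $[0,1]^{n\times d}\to\R^{n\times d}$ is
\begin{itemize}
\item $\Theta\big(1+(n/L)^{1/(\beta+1)}\big)$, if $g$ is a polynomial of degree $\beta$;
\item $\Theta(1)$, if $g$ is not a polynomial.
\end{itemize}
At depth one, it is $\Theta(n)$ for every kernel.

If the outputs are summed over the tokens, then the same two bounds give the least width that separates every pair of disjoint compact datasets, for all $L\geq1$.
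\end{theorem}

At any constant depth $L\geq2$, the theorem reads as follows.
\begin{center}
\begin{tabular}{l|c|c|c|c|c}
kernel & $1$ & $z$ & $z^2$ & $z^4$ & $|z|^{2.5}$, $\exp$, sigmoid, ReLU, $1+\cos z$\\ \hline
order of the least width & $n$ & $n^{1/2}$ & $n^{1/3}$ & $n^{1/5}$ & $1$
\end{tabular}
\end{center}

Three consequences bear directly on \cite{sxy23}; see Corollary~\ref{cor:main}.
\begin{itemize}
\item Every degree helps. One layer of degree $\beta+1$ separates two explicit datasets for which degree $\beta$, at the same width, needs $\Omega(n^{1/(\beta+2)})$ layers.
\item Degree $\log n$ is a threshold for all weights. It gives universality at logarithmic width and depth $O(\log^2n)$. Degree $o(\log n)$ cannot reach logarithmic width even with $n^{0.9}$ layers.
\item Expressive power is not monotone in a real exponent. The kernel $z^{2.5}$, used only on positive scores, needs asymptotically less width than $z^{100}$.
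\end{itemize}

\paragraph{Techniques.}
The lower bound for degree $\beta$ is short. Tokens interact only through moments of order at most $\beta+1$, and the Borsuk--Ulam theorem shows that $\Omega(nd)$ moments are needed. The main work is to prove that there is no other obstruction, for any kernel. This has two parts.

First, we reduce universality to one primitive: writing the comparison matrix $\one[a\leq i]$ as a combination of a few heads. A polynomial of degree $\beta$ does this in dimension $O(n^{1/(\beta+1)})$. We prove that every non-polynomial continuous function does it in dimension two, with a number of heads that does not depend on $n$. No smoothness, monotonicity or limit at infinity is assumed.

Second, we turn comparisons into a universal network. One layer computes $O(nd)$ scalar codes of the whole input and gives $O(d)$ of them to each token. Continuity forces some codes to be corrupt, and a given token may hold only corrupt ones. The same layer computes a walk from $0$ to $n$ that rises only at correct codes. The codes at which the walk rises through $[i-1,i]$ compute the $i$-th output, and a second layer delivers it to token $i$.

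\paragraph{Scope.}
As in \cite{sxy23}, attention is unmasked and arithmetic is over the reals. Tokens know their positions. The number of neurons in the token-wise networks, the magnitude of the weights and the precision needed all grow with $n$ and with the accuracy. The upper bounds therefore describe what an architecture can represent, and make no claim about efficient evaluation or training. The bounds are tight in $n$ and $L$, but leave a gap polynomial in $d$.

\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:kernel} shows how each kernel performs comparisons. Section~\ref{sec:routing} uses comparisons to move data between tokens. Section~\ref{sec:cls} treats binary classification. Section~\ref{sec:seq} treats sequence-to-sequence maps and states the main result in full.

\section{Related Work}\label{sec:related}

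\paragraph{Polynomial and kernel attention.}
Communication arguments bound the number of bits that kernel attention and recurrent models must carry \cite{aez24,sht24}. Such bounds disappear as the precision grows. Opazo \cite{opa26} proves exponential feature-rank bounds in exact arithmetic, for one layer with an affine or low-degree readout. The multi-layer bound in that paper assumes finite alphabets. Alman and Yu \cite{ay25} give conditional limits for all subquadratic architectures. Our lower bound allows any depth, any precision and any continuous token-wise maps, and it is matched for every degree.

\paragraph{Universal approximation by transformers.}
Yun et al.\ \cite{ybr20} and Kajitsuka and Sato \cite{ks24} prove universality in $L^p$ for $p<\infty$. In these norms, attention is needed only to take an average \cite{jls25}, which every kernel can do. The uniform norm is more demanding. Jiang and Li \cite{jl24} carry $2nd+1$ Kolmogorov sums in each token. Jiao et al.\ \cite{jls25} use embedding dimension $5d\cdot3^{nd}$, and \cite{att26} uses $n$ heads per block. Furuya, de Hoop and Peyr\'e \cite{fhp25,fhp26} keep the width fixed by letting the depth depend on the target and the accuracy. See also \cite{hlc25}. These works do not determine how the least width depends on the kernel.

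Our dichotomy has the form of the theorem of Leshno, Lin, Pinkus and Schocken \cite{llps93}, by which an activation is universal exactly when it is not a polynomial. Applied to the comparison matrix, that theorem gives no bound on the number of heads that is uniform in $n$. Lemma~\ref{lem:isolate} supplies such a bound.

\paragraph{Set networks.}
Deep Sets, which correspond to degree zero, need a latent dimension at least linear in $n$ \cite{wfe22}. Syed, Nambiar and Siegel \cite{sns26} use the Borsuk--Ulam theorem to prove lower bounds for Deep Sets and Janossy pooling.

\paragraph{Sources of the techniques.}
Our lower bounds combine the Borsuk--Ulam method of \cite{dhm89} with the cut-and-paste argument of communication complexity \cite{yao79}. Staggered grids, most of which are accurate at any given point, are due to Kolmogorov \cite{kol57} and Ostrand \cite{ost65}. Attention is used to route messages in \cite{sht24}, and addresses are split into digits in product-key memories \cite{lsr19}. Undoing the normalization with a reference token appears in \cite{sxyy26}.

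\section{Preliminary}\label{sec:prelim}

Section~\ref{sec:tools} lists the classical facts that we use. Section~\ref{sec:networks} defines the networks, and Section~\ref{sec:datasets} defines the hard datasets.

\paragraph{Notations.}
Throughout, $n\geq2$ and $[n]=\{1,\dots,n\}$. We write $X_i$ for row $i$ of a matrix $X$, and $\|X\|_\infty$ for the largest absolute value of an entry. Distances are measured in this norm. The vector $e_a$ is a standard basis vector, $\one[\cdot]$ is an indicator, and $\phi(z)=\max\{z,0\}$. The forward difference is $\Delta_\tau g(t)=g(t+\tau)-g(t)$, and $\Delta_\tau^\nu$ is its $\nu$-th iterate.

The kernels $g$ and $-g$ give the same attention, so we take polynomial kernels to have a positive leading coefficient. For each kernel we can then fix a number $t_0$ with $g(t_0)>0$.

\subsection{Classical Tools}\label{sec:tools}

\begin{fact}[Tietze]\label{fac:tietze}
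A continuous map from a closed subset of a metric space to $\R^k$, or to a closed interval, extends continuously to the whole space.
\end{fact}

\begin{fact}[\cite{llps93}]\label{fac:relu}
ReLU networks with biases and one hidden layer approximate every continuous map on a compact subset of $\R^p$ uniformly.
\end{fact}

\begin{fact}[Borsuk--Ulam, see \cite{mat03}]\label{fac:bu}
Let $\psi:[0,1]^N\to\R^k$ be continuous, with $k<N$. Then $\psi(x)=\psi(\one_N-x)$ for some $x$ on the boundary of the cube. These two points are at distance $1$.
\end{fact}

\begin{fact}[Fr\'echet]\label{fac:frechet}
If $g$ is continuous and $\Delta_\tau^\nu g\equiv0$ for every $\tau>0$, then $g$ is a polynomial of degree less than $\nu$.
\end{fact}
\begin{proof}
Each mollification of $g$ satisfies the same identities, so its $\nu$-th derivative vanishes. Polynomials of degree less than $\nu$ are closed under locally uniform limits.
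\end{proof}

\subsection{Definitions of Networks}\label{sec:networks}

\begin{definition}[Network]\label{def:network}
An \emph{attention layer} of width $w$ maps $X\in\R^{n\times w}$ to
\begin{align*}
X+\big[\Att_g(X,Q_1,K_1,V_1),\dots,\Att_g(X,Q_H,K_H,V_H)\big]\,O,
\end{align*}
where the $H\geq0$ heads have size $m$, $Hm\leq w$, and $O\in\R^{Hm\times w}$.

A \emph{network} of depth $L$ and width $w$ on a compact set $\X\subset\R^{n\times p}$ is a composition
\begin{align*}
\Phi_L\circ\mathsf{M}_L\circ\Phi_{L-1}\circ\dots\circ\mathsf{M}_1\circ\Phi_0 .
\end{align*}
Each $\mathsf{M}_\ell$ is an attention layer of width $w$. Each $\Phi_\ell$ applies one continuous map between Euclidean spaces to every row. All matrices $D$ must be invertible on all inputs from $\X$.

In a \emph{ReLU network}, every $\Phi_\ell$ has the form in Fact~\ref{fac:relu}, with any number of neurons.
\end{definition}

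An input $A\in[0,1]^{n\times d}$ is given to the network as the matrix with rows $(i,A_i)$.

\begin{definition}[Least width]\label{def:width}
Consider ReLU networks $\mathcal{N}$ of depth $L$ with kernel $g$, defined on all inputs $A\in[0,1]^{n\times d}$.
\begin{itemize}
\item $\wseq$ is the least width at which these networks are dense, in the uniform norm, in the continuous maps $[0,1]^{n\times d}\to\R^{n\times d}$.
\item A network with one output per token \emph{separates} $\D_0$ from $\D_1$ if $\phi(\sum_{i=1}^n\mathcal{N}(A)_i)$ is zero on $\D_0$ and positive on $\D_1$. We let $\wcls$ be the least width at which every pair of disjoint nonempty compact sets $\D_0,\D_1\subset[0,1]^{n\times d}$ can be separated.
\end{itemize}
\end{definition}

For $L=1$, this classifier has the form used in \cite{sxy23}, extended by an input embedding, several heads and a skip connection, and with all weights free.

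\begin{definition}[Realizable map]
A map on a compact set $\X$ is \emph{$(L,w)$-realizable} if it is a uniform limit of networks of depth $L$ and width $w$ on $\X$.
\end{definition}

Realizability persists when $L$ or $w$ increases, since we may add empty layers and zero coordinates.

\begin{fact}\label{fac:compose}
Let $G_1$ be $(L_1,w)$-realizable on $\X$.
\begin{itemize}
\item {\bf Part 1.} If $G_2$ is $(L_2,w)$-realizable on $G_1(\X)$, then $G_2\circ G_1$ is $(L_1+L_2,w)$-realizable. This includes continuous row-wise maps $G_2$, for which $L_2=0$.
\item {\bf Part 2.} $G_1$ is a uniform limit of ReLU networks of depth $L_1$ and width $w$.
\end{itemize}
\end{fact}
\begin{proof}
The denominators of a network are continuous and nonzero on its compact domain. So the network is defined, and uniformly continuous, on a compact neighborhood of that domain.

{\bf Proof of Part 1.} First choose a network $\mathcal{N}_2$ close to $G_2$ on $G_1(\X)$. Then choose $\mathcal{N}_1$ so close to $G_1$ that $\mathcal{N}_2\circ\mathcal{N}_1$ is defined and close to $\mathcal{N}_2\circ G_1$. The two adjacent row-wise maps merge into one.

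{\bf Proof of Part 2.} Take a network close to $G_1$, and replace its row-wise maps from last to first using Fact~\ref{fac:relu}. At each replacement the later layers are already fixed. As in Part 1, a sufficiently good approximation keeps them defined and changes the output arbitrarily little.
\end{proof}

\subsection{Definition of Datasets}\label{sec:datasets}

\begin{definition}[Copy datasets]\label{def:copy}
Let $n_0=\lfloor n/2\rfloor$. For $x,x'\in[0,1]^{n_0\times d}$, let $A(x,x')$ consist of the rows of $x$, then the rows of $x'$, then a zero row if $n$ is odd. We define
\begin{align*}
\D_0^*:=\{A(x,x): x\in[0,1]^{n_0\times d}\},\qquad \D_1^*:=\{A(x,x'):\|x-x'\|_\infty=1\}.
\end{align*}
Let $F^*(A)$ be the $n\times d$ matrix all of whose entries equal the distance between the first two blocks of $n_0$ rows of $A$.
\end{definition}

\section{Property of Kernels}\label{sec:kernel}

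Our constructions depend on the kernel through the following property. We establish it for polynomials in Section~\ref{sec:poly} and for all other kernels in Section~\ref{sec:nonpoly}.

\begin{definition}[Comparison]\label{def:compare}
A kernel $g$ \emph{compares $[N]$ with $H$ heads of size $m$} if the following holds for every $\eta>0$. There are vectors $q_{h,i},k_{h,a},x_{h,i},y_{h,a}\in\R^m$, for $h\in[H]$ and $i,a\in[N]$, such that
\begin{align}\label{eq:compare}
\Big|\sum_{h=1}^H g(\langle q_{h,i},k_{h,a}\rangle)\,\langle x_{h,i},y_{h,a}\rangle-\one[a\leq i]\Big|\leq\eta\qquad\text{for all }i,a\in[N],
\end{align}
and $g\geq0$ on an interval that contains all the scores $\langle q_{h,i},k_{h,a}\rangle$.
\end{definition}

The vector $y_{h,a}$ will travel inside the value, and the receiving token will multiply by $x_{h,i}$. This extra factor is the reason for the exponent $1/(\beta+1)$.

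\subsection{Polynomial Kernels}\label{sec:poly}

\begin{lemma}\label{lem:poly}
Let $g$ be a polynomial of degree $\beta\geq0$, and let $b=\lceil N^{1/(\beta+1)}\rceil$. Then $g$ compares $[N]$ with $(\beta+1)^2$ heads of size $(\beta+1)b$.
\end{lemma}
\begin{proof}
Write $a-1$ and $i-1$ in base $b$, with digits $a_1,\dots,a_{\beta+1}$ and $i_1,\dots,i_{\beta+1}$, most significant first. The event $a\leq i$ is the disjoint union of the following $\beta+1$ cases:
\begin{itemize}
\item for $s\in[\beta]$, the first $s-1$ digits agree and $a_s<i_s$;
\item the first $\beta$ digits agree and $a_{\beta+1}\leq i_{\beta+1}$.
\end{itemize}
The indicator of each case is $\prod_{t=1}^{\beta+1}B_t(i_t,a_t)$ for some $b\times b$ tables $B_t$ with entries in $\{0,1\}$. Each factor is the inner product of a row of $B_t$ with a basis vector of $\R^b$. Fix a case, and let $u:=\sum_{t=1}^{\beta}B_t(i_t,a_t)\in\{0,\dots,\beta\}$.

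Choose $s_0$ with $g>0$ on $[s_0,\infty)$. The polynomials $z\mapsto g(s_0+l+z)$, for $l=0,\dots,\beta$, span all polynomials of degree at most $\beta$, because their iterated differences have degrees $\beta,\dots,0$. Hence $\binom{z}{\beta}=\sum_{l=0}^\beta\gamma_l\,g(s_0+l+z)$ for some coefficients $\gamma_l$. We get
\begin{align*}
\prod_{t=1}^{\beta+1}B_t(i_t,a_t)
&=\binom{u}{\beta}\cdot B_{\beta+1}(i_{\beta+1},a_{\beta+1})\\
&=\sum_{l=0}^{\beta}g(s_0+l+u)\cdot\gamma_lB_{\beta+1}(i_{\beta+1},a_{\beta+1}),
\end{align*}
where the first step uses $\binom{u}{\beta}=\one[u=\beta]$, and the second step uses the choice of $\gamma_l$.

The score $s_0+l+u$ is at least $s_0$. It is the inner product of a vector depending on $i$ with a vector depending on $a$, in dimension $\beta b+1$. The remaining factor is such an inner product in dimension $b$. Summing over the cases and padding with zeros gives Eq.~\eqref{eq:compare} with no error.
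\end{proof}

\subsection{Non-Polynomial Kernels}\label{sec:nonpoly}

Let $\mathcal{F}_H$ be the set of functions $t\mapsto\sum_{h=1}^H\gamma_h\,g(s_h+\lambda_ht)$ with real parameters. The next lemma says that a fixed number of terms can isolate the origin from any number of other points, provided that we may move those points slightly.

\begin{lemma}[Isolation]\label{lem:isolate}
Let $g:\R\to\R$ be continuous and not a polynomial. There is an integer $H$, depending only on $g$, such that for all $N\geq1$ and $\eta\in(0,1)$ the set
\begin{align*}
U_{N,\eta}:=\big\{u\in(0,\infty)^N:\text{ some }f\in\mathcal{F}_H\text{ has }f(0)=1\text{ and }\max_{j}|f(u_j)|<\eta\big\}
\end{align*}
is dense in $(0,\infty)^N$.
\end{lemma}
\begin{proof}
{\bf Case 1: $|g|$ is not bounded by any polynomial.} Take $H=1$. Suppose that some $u\in(0,\infty)^N$ lies outside $U_{N,\eta}$. Considering $f(t)=g(s+\lambda t)/g(s)$ whenever $g(s)\neq0$, we find
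\begin{align*}
|g(s)|\leq\eta^{-1}\max_j|g(s+\lambda u_j)|\qquad\text{for all }s,\lambda\in\R.
\end{align*}
Let $\theta:=\max\{1/2,\,1-\min_ju_j/\max_ju_j\}<1$, and choose $\lambda=-s/\max_ju_j$. Then $|s+\lambda u_j|\leq\theta|s|$ for all $j$. So $G(r):=\max_{|s|\leq r}|g(s)|$ satisfies $G(r)\leq\eta^{-1}G(\theta r)$. Iterating gives $G(\theta^{-l})\leq\eta^{-l}G(1)$ for all $l\geq0$. This is a polynomial bound on $|g|$, a contradiction.

{\bf Case 2: $|g(t)|=O((1+|t|)^{\nu-1})$ for an integer $\nu\geq1$.} Take $H=\nu+1$. By Fact~\ref{fac:frechet}, there are $\tau>0$ and $s\in\R$ with $\gamma:=\Delta_\tau^\nu g(s)\neq0$. Define
\begin{align*}
f(t):=\gamma^{-1}\Delta_\tau^\nu g(s+t).
\end{align*}
Every dilate $t\mapsto f(\lambda t)$ belongs to $\mathcal{F}_H$ and equals $1$ at the origin.

Suppose that $U_{N,\eta}$ is not dense. Then it misses a box $I_1\times\dots\times I_N\subset(0,\infty)^N$, where the $I_j$ are compact intervals of a common length $\ell>0$. For an integer $M\geq1$, let $\lambda:=\nu\tau M/\ell$.

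There is an index $j$ such that $|f|\geq\eta$ on all of $\lambda I_j$. Otherwise we could pick $u_j\in I_j$ with $|f(\lambda u_j)|<\eta$ for every $j$, and the box would meet $U_{N,\eta}$. By continuity, $f$ has constant sign on $\lambda I_j$. Write this interval as $[t,t+\nu\tau M]$, where $t=O(M)$ as $M\to\infty$. Then
\begin{align*}
|\Delta_{M\tau}^\nu g(s+t)|
&=\Big|\sum_{l_1,\dots,l_\nu=0}^{M-1}\Delta_\tau^\nu g\big(s+t+(l_1+\dots+l_\nu)\tau\big)\Big|\\
&\geq|\gamma|\,\eta\,M^\nu,
\end{align*}
where the first step writes each difference of step $M\tau$ as a telescoping sum of $M$ differences of step $\tau$, and the second step holds because all $M^\nu$ terms have the same sign and absolute value at least $|\gamma|\eta$.

The difference on the left is a fixed linear combination of $\nu+1$ values of $g$ at points of size $O(M)$. It is therefore $O(M^{\nu-1})$, a contradiction for large $M$.
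\end{proof}

\begin{lemma}\label{lem:nonpoly}
Let $g$ be a non-polynomial kernel, and let $H$ be as in Lemma~\ref{lem:isolate}. Then, for every $N$, the kernel $g$ compares $[N]$ with $H$ heads of size $2$.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1)$. By induction on $N$, we find $u_1,\dots,u_N>0$ and $f_1,\dots,f_N\in\mathcal{F}_H$ with
\begin{align}\label{eq:triangle}
f_i(0)=1,\qquad|f_i(u_a)-\one[a\leq i]|<\eta\qquad\text{for all }i,a\in[N].
\end{align}
For $N=1$, take $f_1\equiv g(t_0)/g(t_0)=1$ and $u_1=1$.

For $N>1$, take a solution for $N-1$ and number it $2,\dots,N$. Its inequalities are strict, so they survive a small perturbation of $(u_2,\dots,u_N)$. By Lemma~\ref{lem:isolate}, we may therefore assume that this tuple lies in $U_{N-1,\eta}$. This gives $f_1$ with $f_1(0)=1$ and $|f_1(u_a)|<\eta$ for $a\geq2$. Now choose $u_1>0$ so small that $|f_i(u_1)-1|<\eta$ for all $i\in[N]$. This proves Eq.~\eqref{eq:triangle}.

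Write $f_i(t)=\sum_h\gamma_{h,i}\,g(s_{h,i}+\lambda_{h,i}t)$. Then Eq.~\eqref{eq:compare} holds with
\begin{align*}
q_{h,i}=(s_{h,i},\lambda_{h,i}),\qquad k_{h,a}=(1,u_a),\qquad x_{h,i}=(\gamma_{h,i},0),\qquad y_{h,a}=(1,0).
\end{align*}
The sign condition holds because non-polynomial kernels are nonnegative.
\end{proof}

\section{Routing with Attention}\label{sec:routing}

We remove the normalization in Section~\ref{sec:normal}, and use comparisons to deliver messages in Section~\ref{sec:messages}.

Throughout this section, $\X\subset\R^{n\times p}$ is a compact set of matrices whose $i$-th row has first entry $i$. We let $\U\subset\R^p$ be the compact set of all their rows. By Fact~\ref{fac:tietze}, a row-wise map only has to be specified on the rows that occur, and it may depend on the position in any way.

\subsection{Removing the Normalization}\label{sec:normal}

\begin{lemma}\label{lem:normal}
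Assume the following for every $h\in[H]$.
\begin{itemize}
\item The maps $q_h,k_h,v_h:\U\to\R^m$ are continuous.
\item $g(\langle q_h(\xi),k_h(\xi')\rangle)\geq0$ for all $\xi,\xi'\in\U$.
\end{itemize}
Then a network of depth $1$ and width $p+8H(m+1)$ on $\X$ appends to each row $X_i$ the $H$ vectors
\begin{align*}
\sum_{j=1}^ng(\langle q_h(X_i),k_h(X_j)\rangle)\,v_h(X_j),\qquad h\in[H].
\end{align*}
\end{lemma}
\begin{proof}
Let $J_1=\{2,\dots,n\}$ and $J_2=\{1\}$, so that $s\notin J_s$. For each $h\in[H]$ and $s\in\{1,2\}$, use one head of size $m+1$ in which token $s$ serves as a reference:
\begin{itemize}
\item the query of token $i$ is $(q_h(X_i),1)$;
\item the key of token $j\neq s$ is $(k_h(X_j),0)$, and the key of token $s$ is $(0,t_0)$;
\item the value of token $j$ is $(\one[j\in J_s]\,v_h(X_j),\ \one[j=s])$.
\end{itemize}
The denominator $Z_i$ of token $i$ is at least $g(t_0)>0$, and its output is
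\begin{align*}
Z_i^{-1}\Big(\sum_{j\in J_s}g(\langle q_h(X_i),k_h(X_j)\rangle)\,v_h(X_j),\ \ g(t_0)\Big).
\end{align*}
The last coordinate is positive and determines $Z_i$. So a continuous row-wise map recovers the sums over $J_1$ and $J_2$ and adds them. Besides the original row, the state holds a query, a key, a value and an initially zero output slot for each of the $2H$ heads. This gives the stated width.
\end{proof}

\subsection{Delivering Messages}\label{sec:messages}

\begin{definition}[Messages and rounds]\label{def:round}
A \emph{message} of size $c$ is a continuous map $\mu:\U\to\R^{n\times c}$ such that each matrix $\mu(\xi)$ has at most one nonzero row. Its prefix sums are
\begin{align*}
P^\mu_i(X):=\sum_{j=1}^n\sum_{a=1}^i\mu(X_j)_a\in\R^c,\qquad i=0,\dots,n.
\end{align*}
A \emph{round} with $T$ messages is the map on $\X$ that appends to row $i$ the vectors $P^\mu_{i-1}(X)$ and $P^\mu_i(X)$, for each of the $T$ messages $\mu$.
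\end{definition}

The index of the nonzero row is the address of the message, and it may depend on the input. After a round, token $i$ knows the total addressed to it and the total addressed to earlier tokens.

\begin{lemma}\label{lem:route}
Assume the following.
\begin{itemize}
\item $L_1$ and $L_2$ are positive integers.
\item $g$ compares $[\lceil n/L_1\rceil]$ with $H$ heads of size $m$.
\end{itemize}
Then every round with $T$ messages of size $c$ is $(L_1L_2,w)$-realizable, where $w=p+O(Tcm\lceil H/L_2\rceil)$ with an absolute implied constant.
\end{lemma}
\begin{proof}
Shifting the rows of a message down by one, and dropping the last, gives another message whose $i$-th prefix sum is $P^\mu_{i-1}$. It therefore suffices to compute $P_i^\mu$ for $2T$ messages.

{\bf Step 1: blocks of receivers.} Split $[n]$ into at most $L_1$ intervals of length at most $\lceil n/L_1\rceil$. Fix an interval $I$ and a message $\mu$. Add all rows of $\mu$ that precede $I$ to the first row in $I$, and delete the rows outside $I$. The result still has at most one nonzero row, and it has the same prefix sums at every $i\in I$. We keep the name $\mu$ and number the elements of $I$ as $1,\dots,N$.

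{\bf Step 2: a continuous address.} Fix $\eta>0$. Define
\begin{align*}
v(\xi):=\phi\big(1-\eta/\|\mu(\xi)\|_\infty\big)\sum_{a=1}^N\mu(\xi)_a,
\end{align*}
with $v(\xi)=0$ when $\mu(\xi)=0$. This map is continuous. The sets $C_a:=\{\xi\in\U:\|\mu(\xi)_a\|_\infty\geq\eta\}$ are closed and disjoint. By Fact~\ref{fac:tietze}, some continuous $\alpha:\U\to[1,N]$ equals $a$ on each $C_a$. Whenever $v(\xi)\neq0$, the number $\alpha(\xi)$ is the index of the nonzero row of $\mu(\xi)$. Hence, for all $\xi\in\U$ and $i\in[N]$,
\begin{align}\label{eq:truncate}
\Big\|\sum_{a\leq i}\mu(\xi)_a-\one[\alpha(\xi)\leq i]\,v(\xi)\Big\|_\infty\leq\eta.
\end{align}

{\bf Step 3: the heads.} Take the vectors of Definition~\ref{def:compare} with error $\eta$. Extend $k_{h,a}$ and $y_{h,a}$ to real $a\in[1,N]$ by linear interpolation. In head $h$, a token with row $\xi$ has key $k_{h,\alpha(\xi)}$ and value $v(\xi)\,y_{h,\alpha(\xi)}^\top\in\R^{c\times m}$. The $i$-th token of $I$ has query $q_{h,i}$, and tokens outside $I$ have query $q_{h,1}$. Every score is a convex combination of scores from Definition~\ref{def:compare}. So the weights are nonnegative, and Lemma~\ref{lem:normal} applies with head size $cm$.

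The $i$-th token of $I$ multiplies the output of head $h$ by $x_{h,i}$ and sums over $h$. With $\alpha_j:=\alpha(X_j)$, it obtains
\begin{align*}
\sum_{j=1}^nv(X_j)\sum_{h=1}^Hg(\langle q_{h,i},k_{h,\alpha_j}\rangle)\,\langle x_{h,i},y_{h,\alpha_j}\rangle.
\end{align*}
Terms in which $\alpha_j$ is not an integer have $v(X_j)=0$. By Eq.~\eqref{eq:compare} and Eq.~\eqref{eq:truncate}, the sum is within $n\eta(1+\max_{\xi}\|\mu(\xi)\|_\infty)$ of the desired prefix sum. This error tends to zero with $\eta$.

{\bf Step 4: the schedule.} Spend $L_2$ layers on each interval $I$. Each layer handles at most $\lceil H/L_2\rceil$ values of $h$, for all $2T$ messages. Every token keeps its original row and $2Tc$ running sums, and it updates these sums only during the layers of its own interval. By Lemma~\ref{lem:normal}, width $p+2Tc+16T\lceil H/L_2\rceil(cm+1)$ suffices.
\end{proof}

\begin{lemma}[Cost of a round]\label{lem:cost}
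Let $T\leq7d$, $c=2d+1$ and $p\leq2c+2$. For every $L\geq1$, a round with $T$ messages of size $c$ is $(L,W(L))$-realizable, where
\begin{align}\label{eq:W}
W(L):=\begin{cases}
Cd^2(\beta+1)\big\lceil(\beta+1)^2/L\big\rceil\big\lceil(n/L)^{1/(\beta+1)}\big\rceil&\text{if $g$ is a polynomial of degree $\beta$,}\\
C_gd^2&\text{if $g$ is not a polynomial.}
\end{cases}
\end{align}
Here $C$ is an absolute constant, and $C_g$ depends only on $g$.
\end{lemma}
\begin{proof}
For a non-polynomial kernel, combine Lemma~\ref{lem:nonpoly} with Lemma~\ref{lem:route}, taking $L_1=L_2=1$.

For a polynomial, let $H=(\beta+1)^2$, $L_2=\min\{L,H\}$ and $L_1=\lfloor L/L_2\rfloor$. Then $\lceil H/L_2\rceil=\lceil H/L\rceil$ and $L_1\geq L/(2H)$. Since $2H\leq3^{\beta+1}$, the base in Lemma~\ref{lem:poly} for $N=\lceil n/L_1\rceil$ satisfies
\begin{align*}
b=\big\lceil(n/L_1)^{1/(\beta+1)}\big\rceil\leq3\big\lceil(n/L)^{1/(\beta+1)}\big\rceil.
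\end{align*}
Now apply Lemma~\ref{lem:route} with $m=(\beta+1)b$.
\end{proof}

\section{Binary Classification}\label{sec:cls}

Section~\ref{sec:codes} encodes the input in one round. Section~\ref{sec:cls_upper} uses the codes to separate arbitrary datasets, and Section~\ref{sec:lower} proves the matching lower bound.

\subsection{Codes of the Input}\label{sec:codes}

Let $c:=2d+1$ and $R:=nc$. Token $i$ \emph{owns} the indices $r$ with $(i-1)c<r\leq ic$. Fix an integer resolution $\kappa\geq1$.

For an integer $k\geq0$, let $\rho(k)$ be the element of $[R]$ such that $R$ divides $k+\rho(k)$. For every $r\in[R]$,
\begin{align}\label{eq:floor}
\lfloor(k+r)/R\rfloor=\lfloor k/R\rfloor+\one[\rho(k)\leq r].
\end{align}
For $k=0,\dots,\kappa R$, let $\Lambda_k(t):=\phi(1-|\kappa Rt-k|)$. These functions sum to $1$ on $[0,1]$. At each point at most two of them are nonzero, and then their indices are consecutive.

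\begin{definition}[Codes, penalties and the walk]\label{def:codes}
For $r\in[R]$ and $t\in[0,1]$, let
\begin{align*}
\sigma_r(t):=\sum_k\Lambda_k(t)\lfloor(k+r)/R\rfloor,\qquad
\delta_r(t):=\sum_k\Lambda_k(t)\big(\one[\rho(k)=r]+\one[\rho(k+1)=r]\big).
\end{align*}
For $j\in[n]$ and $l\in[d]$, let $\pi_{j,l}:=(\kappa+1)^{(j-1)d+l-1}$. The \emph{codes}, \emph{penalties} and \emph{walk} of $A\in[0,1]^{n\times d}$ are
\begin{align*}
z_r:=\sum_{j,l}\pi_{j,l}\,\sigma_r(A_{j,l}),\qquad E_r:=\sum_{j,l}\delta_r(A_{j,l}),\qquad S_r:=\sum_{r'=1}^r(1-E_{r'}),\qquad S_0:=0.
\end{align*}
The \emph{decoder} $\Dec:\R\to[0,1]^{n\times d}$ sends each integer $\sum_{j,l}\pi_{j,l}s_{j,l}$ with digits $s_{j,l}\in\{0,\dots,\kappa\}$ to the matrix $(s_{j,l}/\kappa)$. It is linear between consecutive such integers and constant beyond the first and the last.
\end{definition}

\begin{lemma}\label{lem:codes}
For every $A\in[0,1]^{n\times d}$, we have
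\begin{itemize}
\item {\bf Part 1.} $S_R=n$, and $S_r-S_{r-1}\leq1$ for all $r\in[R]$.
\item {\bf Part 2.} If $S_r>S_{r-1}$, then $\|\Dec(z_r)-A\|_\infty\leq1/\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} We have $\delta_r\geq0$ and $\sum_r\delta_r\equiv2$. So each step $1-E_r$ is at most $1$, and $S_R=R-2nd=n$.

{\bf Proof of Part 2.} The assumption says that $E_r<1$. Hence $\delta_r(t)<1$ for every entry $t$ of $A$. Choose $k\in\{0,\dots,\kappa R-1\}$ with $\kappa Rt\in[k,k+1]$, so that $\Lambda_k(t)+\Lambda_{k+1}(t)=1$.

If $\rho(k+1)=r$, then both of these functions appear in $\delta_r(t)$, which forces $\delta_r(t)\geq1$. So $R$ does not divide $k+1+r$, and
\begin{align*}
\sigma_r(t)=\lfloor(k+r)/R\rfloor=\lfloor(k+1+r)/R\rfloor.
\end{align*}
The first expression is an integer in $\{0,\dots,\kappa\}$ and is at most $\kappa t+1$. The second is at least $\kappa t-1$. Thus the numbers $\sigma_r(A_{j,l})$ are the digits of $z_r$, and each is within $1$ of $\kappa A_{j,l}$.
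\end{proof}

\begin{lemma}\label{lem:first}
Let $G_1(A)$ be the matrix whose row $i$ lists the index $i$, the codes $z_r$ that token $i$ owns, and the numbers $S_r$ for $(i-1)c\leq r\leq ic$. Then $G_1$ is $(L,W(L))$-realizable for every $L\geq1$.
\end{lemma}
\begin{proof}
Identify $\R^R$ with $\R^{n\times c}$, so that row $i$ holds the indices owned by token $i$. For each entry $t=A_{j,l}$ of its row, token $j$ sends
\begin{align*}
\pi_{j,l}\sum_k\Lambda_k(t)\lfloor k/R\rfloor e_1,\qquad
\pi_{j,l}\sum_k\Lambda_k(t)e_{\rho(k)},\qquad
\sum_k\Lambda_k(t)e_{\rho(k)},\qquad
\sum_k\Lambda_k(t)e_{\rho(k+1)}.
\end{align*}
Split each of the last three sums according to the parity of $k$. Each of the resulting seven vectors has at most one nonzero entry. We have therefore defined $7d$ messages of size $c$.

For a message $\mu$, the vectors $P^\mu_{i-1}$ and $P^\mu_i$ linearly determine the sum of the first $r$ entries of $\sum_j\mu(X_j)$, for every $r$ with $(i-1)c\leq r\leq ic$. By Eq.~\eqref{eq:floor}, these sums add up to $z_r$ over the messages of the first two kinds, for $r\geq1$. They add up to $r-S_r$ over the messages of the last two kinds. So $G_1$ is one round followed by a row-wise map, and Lemma~\ref{lem:cost} and Fact~\ref{fac:compose} apply.
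\end{proof}

\subsection{Separating Arbitrary Datasets}\label{sec:cls_upper}

\begin{lemma}\label{lem:cls}
For every kernel and every $L\geq1$, we have $\wcls\leq W(L)$.
\end{lemma}
\begin{proof}
Given $\D_0$ and $\D_1$, choose $\kappa$ with $3/\kappa\leq\dist(\D_0,\D_1)$. From its row of $G_1(A)$, token $i$ computes
\begin{align*}
o_i:=-\frac1{2\kappa}+\sum_{r\text{ owned by }i}\phi(S_r-S_{r-1})\cdot\phi\big(\dist(\Dec(z_r),\D_0)-1/\kappa\big).
\end{align*}
If the first factor of a term is positive, then Part 2 of Lemma~\ref{lem:codes} applies. The second factor is then zero for $A\in\D_0$, and at least $1/\kappa$ for $A\in\D_1$. By Part 1 of that lemma, $\sum_{r=1}^R\phi(S_r-S_{r-1})\geq n$.

Therefore $\sum_io_i=-n/(2\kappa)$ on $\D_0$, and $\sum_io_i\geq n/(2\kappa)$ on $\D_1$. By Lemma~\ref{lem:first} and Fact~\ref{fac:compose}, a ReLU network of depth $L$ and width $W(L)$ computes every $o_i$ with error less than $1/(2\kappa)$. This network separates the datasets.
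\end{proof}

\subsection{Lower Bound for Polynomial Attention}\label{sec:lower}

\begin{lemma}\label{lem:lower}
Assume the following.
\begin{itemize}
\item $g$ is a polynomial of degree $\beta$.
\item $\mathcal{N}$ is a network of depth $L\geq1$ and width $w$, defined on all inputs in $[0,1]^{n\times d}$. Its row-wise maps are arbitrary continuous maps, and it may have any number of heads of any size.
\item $2L\binom{w+\beta+1}{\beta+1}\leq n_0d$.
\end{itemize}
Then we have
\begin{itemize}
\item {\bf Part 1.} If $\mathcal{N}$ has $d$ outputs per token, its uniform distance from $F^*$ is at least $1/2$.
\item {\bf Part 2.} If $\mathcal{N}$ has one output per token, it does not separate $\D_0^*$ from $\D_1^*$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $J=[n_0]$ and $J'=[n]\setminus J$, and let $X$ be the input to an attention layer. In any head, the contributions of token $j$ to the numerator and the denominator of token $i$ are polynomials in $X_j$ of degree at most $\beta+1$, with coefficients determined by $X_i$. So row $i$ of the output is determined by $X_i$ and the moments
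\begin{align*}
\sum_{j\in J}X_j^{\mathbf{a}},\qquad\sum_{j\in J'}X_j^{\mathbf{a}},
\end{align*}
where $X_j^{\mathbf{a}}$ runs over the $\binom{w+\beta+1}{\beta+1}-1$ monomials of degree between $1$ and $\beta+1$.

Let $\psi(x)$ list these moments, at all $L$ layers, on the input $A(x,x)$. In Part 2, append the sum of the final outputs over $J$. The map $\psi$ is continuous and has fewer than $n_0d$ coordinates. By Fact~\ref{fac:bu}, there are $x,x'$ with $\psi(x)=\psi(x')$ and $\|x-x'\|_\infty=1$.

Now run the network on $A(x,x')$. We claim that, at every layer, the rows in $J$ are the same as on $A(x,x)$, and the rows in $J'$ are the same as on $A(x',x')$. This holds after $\Phi_0$. If it holds before some layer, then the moments over $J$ at that layer are those recorded in $\psi(x)$, and the moments over $J'$ are those recorded in $\psi(x')$. Since $\psi(x)=\psi(x')$, all three runs have the same moments at that layer. So the claim also holds after the layer.

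{\bf Proof of Part 1.} Token $1$ has the same output on $A(x,x)$ and on $A(x,x')$. The entries of $F^*$ are $0$ on the first input and $1$ on the second.

{\bf Proof of Part 2.} By the claim and the last coordinate of $\psi$, the sum of all outputs is the same on $A(x,x')\in\D_1^*$ and on $A(x',x')\in\D_0^*$.
\end{proof}

\section{Sequence-to-Sequence Approximation}\label{sec:seq}

Section~\ref{sec:two} shows that a second round gives universality. Section~\ref{sec:one} shows that one layer cannot replace two. Section~\ref{sec:main} collects the results.

\subsection{Two Rounds Are Universal}\label{sec:two}

\begin{lemma}\label{lem:seq}
For every kernel and every $L\geq2$, we have $\wseq\leq W(\lfloor L/2\rfloor)$.
\end{lemma}
\begin{proof}
Let $F:[0,1]^{n\times d}\to\R^{n\times d}$ be continuous, and let $\epsilon>0$. Choose $\kappa$ so that $\|F(A)-F(B)\|_\infty\leq\epsilon$ whenever $\|A-B\|_\infty\leq1/\kappa$. For $i\in[n]$ and $r\in[R]$, define
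\begin{align*}
\chi_i(s):=\min\{\max\{s,i-1\},i\},\qquad\omega_{r,i}:=\phi\big(\chi_i(S_r)-\chi_i(S_{r-1})\big).
\end{align*}
Thus $\omega_{r,i}$ is the length of the part of $[i-1,i]$ through which the walk rises at step $r$. These weights have three properties.
\begin{enumerate}
\item[(a)] \emph{Every output is served.} By Part 1 of Lemma~\ref{lem:codes} and telescoping, $\sum_r\omega_{r,i}\geq\chi_i(n)-\chi_i(0)=1$.
\item[(b)] \emph{Only correct codes serve.} If $\omega_{r,i}>0$, then $S_r>S_{r-1}$. By Part 2 of Lemma~\ref{lem:codes}, this gives $\|F(\Dec(z_r))-F(A)\|_\infty\leq\epsilon$.
\item[(c)] \emph{Each code serves at most one output of each parity.} Suppose that $\omega_{r,i}>0$ and $\omega_{r,i'}>0$ with $i'\geq i+2$. Then $S_{r-1}<i$ and $S_r>i+1$, which contradicts $S_r-S_{r-1}\leq1$.
\end{enumerate}
By (a) and (b), the matrix $G(A)$ with rows
\begin{align}\label{eq:output}
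G(A)_i:=\frac{\sum_{r=1}^R\omega_{r,i}\,F(\Dec(z_r))_i}{\sum_{r=1}^R\omega_{r,i}}
\end{align}
satisfies $\|G(A)-F(A)\|_\infty\leq\epsilon$ for every input $A$.

It remains to compute $G(A)$ from $G_1(A)$. For each index $r$ that it owns and each parity, a token forms the matrix whose row $i$ is
\begin{align*}
\omega_{r,i}\cdot\big(1,\ F(\Dec(z_r))_i\big)
\end{align*}
when $i$ has that parity, and zero otherwise. We pad the rows to length $c$. This matrix is a continuous function of the token's row of $G_1(A)$, and by (c) it has at most one nonzero row. We have defined $2c\leq7d$ messages.

Summing $P_i^\mu-P_{i-1}^\mu$ over these messages gives token $i$ the denominator and the numerator in Eq.~\eqref{eq:output}. The division is continuous by (a). Hence $G$ consists of $G_1$, one more round and a row-wise map. Give $\lfloor L/2\rfloor$ layers to each round. Lemma~\ref{lem:first}, Lemma~\ref{lem:cost} and Fact~\ref{fac:compose} then yield a ReLU network of width $W(\lfloor L/2\rfloor)$ within $2\epsilon$ of $F$.
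\end{proof}

\subsection{One Layer Needs Linear Width}\label{sec:one}

\begin{lemma}\label{lem:one}
For every kernel and $L=1$, we have $(n_0-1)d/2\leq\wseq\leq2nd+2$.
\end{lemma}
\begin{proof}
For the lower bound, restrict to matrices $x,x'$ whose first row is zero. The query of token $1$ is then fixed. On the input $A(x,x')$, the tokens after position $n_0$ affect token $1$ only through their total contribution to its numerators and denominators. This contribution is a continuous function of $x'$ with $H(m+1)\leq2w$ coordinates.

If $2w<(n_0-1)d$, then Fact~\ref{fac:bu} gives $x,x'$ at distance $1$ with the same contribution. Token $1$ has the same output on $A(x,x)$ and $A(x,x')$, so the error on $F^*$ is at least $1/2$.

For the upper bound, use one head with all scores equal to $t_0$. Token $j$ has a value in $\R^{nd}$ with $nA_j$ in block $j$ and zeros elsewhere. Every token then receives all of $A$, and the last row-wise map computes $F(A)_i$. The state holds the position, a constant, the value and an output slot. Fact~\ref{fac:compose} turns this into a ReLU network.
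\end{proof}

\subsection{Main Result}\label{sec:main}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Assume the following.
\begin{itemize}
\item $g$ is a kernel (Definition~\ref{def:att}), $n\geq2$ and $d\geq1$.
\item Either $w^*=\wseq$ and $L\geq2$, or $w^*=\wcls$ and $L\geq1$ (Definition~\ref{def:width}).
\end{itemize}
Then we have
\begin{itemize}
\item {\bf Part 1.} If $g$ is a polynomial of degree $\beta$, then for an absolute constant $C'$,
\begin{align*}
(\beta+1)\Big(\frac1{17}\Big(\frac{nd}{L}\Big)^{\frac1{\beta+1}}-1\Big)\ \leq\ w^*\ \leq\ C'd^2(\beta+1)\Big\lceil\frac{(\beta+1)^2}{L}\Big\rceil\Big\lceil\Big(\frac nL\Big)^{\frac1{\beta+1}}\Big\rceil.
\end{align*}
\item {\bf Part 2.} If $g$ is not a polynomial, then $w^*\leq C_gd^2$, where $C_g$ depends only on $g$.
\end{itemize}
Moreover, at depth one, $(\lfloor n/2\rfloor-1)d/2\leq\wseq\leq2nd+2$ for every kernel.
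\end{theorem}
\begin{proof}
The upper bounds come from Lemma~\ref{lem:cls}, Lemma~\ref{lem:seq} and Eq.~\eqref{eq:W}. Here we use $W(\lfloor L/2\rfloor)\leq9W(L)$, which holds because $\lfloor L/2\rfloor\geq L/3$ for $L\geq2$. The last statement is Lemma~\ref{lem:one}.

For the lower bound in Part 1, we have
\begin{align*}
\frac{nd}{6L}\leq\frac{n_0d}{2L}<\binom{w^*+\beta+1}{\beta+1}\leq\Big(e\Big(1+\frac{w^*}{\beta+1}\Big)\Big)^{\beta+1},
\end{align*}
where the first step uses $n_0\geq n/3$, the second step is Lemma~\ref{lem:lower}, and the third step is the standard bound $\binom{a}{b}\leq(ea/b)^b$. Taking roots and using $6e<17$ finishes the proof.
\end{proof}

For fixed $d$, the two sides of Part 1 also match uniformly in $\beta$, whenever $(\beta+1)^2\leq L\leq n/34^{\beta+1}$. In that range the least width is $\Theta\big((\beta+1)(n/L)^{1/(\beta+1)}\big)$.

\begin{corollary}\label{cor:main}
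Fix $d$, and let $n\to\infty$.
\begin{itemize}
\item {\bf Part 1.} Fix an integer $\beta\geq0$. One layer with kernel $z^{\beta+1}$ separates $\D_0^*$ from $\D_1^*$ at width $O(n^{1/(\beta+2)})$. At that width, every network with a kernel of degree at most $\beta$ needs depth $\Omega(n^{1/(\beta+2)})$ to separate them.
\item {\bf Part 2.} For degree $\beta=\lceil\log_2n\rceil$, we have $\wseq=O(\log^3n)$ at depth $2$, and $\wseq=O(\log n)$ at depth $(\beta+1)^2$. For degree $\beta=o(\log n)$ and $2\leq L\leq n^{0.9}$, we have $\wseq=\omega(\log n)$.
\item {\bf Part 3.} Fix a real $\beta>0$ that is not an integer, and let $g(z)=|z|^\beta$. Then $\wseq=O(1)$ at depth $2$, even if all scores are required to be positive.
\end{itemize}
\end{corollary}
\begin{proof}
{\bf Proof of Part 1.} The upper bound is Theorem~\ref{thm:formal} with $L=1$. By Lemma~\ref{lem:lower}, separation with degree at most $\beta$ requires $2L(w+1)^{\beta+1}>n_0d$.

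{\bf Proof of Part 2.} The upper bounds follow from $n^{1/(\beta+1)}\leq2$. For the lower bound, let $x=(\ln n)/(\beta+1)$, which tends to infinity. Theorem~\ref{thm:formal} gives $\wseq/\ln n\geq(e^{0.1x}/17-1)/x$, and this also tends to infinity.

{\bf Proof of Part 3.} Only the positivity of the scores needs a proof. Let $\nu=\lceil\beta\rceil$ and $t\geq0$. By the mean value theorem for differences,
\begin{align*}
\Delta_1^\nu g(1+t)=\beta(\beta-1)\cdots(\beta-\nu+1)\,\zeta^{\beta-\nu}\qquad\text{for some }\zeta\geq1+t.
\end{align*}
This is nonzero, and it tends to zero as $t\to\infty$. So for large $\lambda>0$, the functions $t\mapsto\Delta_1^\nu g(1+\lambda t)/\Delta_1^\nu g(1)$ give the conclusion of Lemma~\ref{lem:isolate} at every tuple $u$. With these functions and $t_0=1$, every score in our construction is at least $1$. The scores stay positive under sufficiently accurate approximations in Fact~\ref{fac:compose}.
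\end{proof}

\begin{remark}
The hierarchy in Part 1 of Corollary~\ref{cor:main} does not rely on the long codes $z_r$. To separate the copy datasets, it is enough for token $j\leq n_0$ to send its row to token $n_0+j$, which is a single message.
\end{remark}

\begin{remark}
Nonnegativity of $g$ was needed only to keep the denominators in Lemma~\ref{lem:normal} away from zero. If the factor $D^{-1}$ is dropped from Definition~\ref{def:att}, the same proofs give Theorem~\ref{thm:formal} for every continuous $g$ that is not identically zero.
\end{remark}

\end{document}
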